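# Blind Identification of Underdetermined Mixtures in Arbitrary Power-Limited Noise: Polynomial Time Down to the Exact Threshold for BPSK and 4-PSK Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the blind identification of complex mixtures when the noise is an arbitrary sequence, independent of the sources, with bounded average power in every spatial direction. The sources are independent and bounded, and their characteristic functions have a simple zero, as for even-order PSK and square QAM. The mixing matrix has separated columns and bounded spectral norm, which allows any fixed ratio of sources to sensors. We prove that, at any fixed margin above an explicit signal-to-noise ratio (SNR), the matrix can be recovered in polynomial time from polynomially many samples. The error decreases as $\sqrt{\log M/M}$ in the number $M$ of samples. For BPSK and 4-PSK, this SNR is exactly the threshold below which no consistent estimator exists (0 dB for 4-PSK). For the other constellations above, it is within 1.25 dB of that threshold. The main tool is a convex projection that turns heavy-tailed noise into noise with certified moments, while almost preserving its independence from the sources and its power bound. The degree of the polynomial is large and depends on the margin and on the other fixed parameters.**

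***Index Terms*—Blind identification, generating function, complex sources, non-Gaussian noise, sum of squares.**

## I. Introduction

Blind identification recovers the mixing matrix of independent sources from the sensor outputs alone. When sources outnumber sensors, the usual tools are tensors of derivatives of the cumulant generating function (CGF) [1]–[4] or tensors of cumulants [5]. De Almeida, Luciani, Stegeman and Comon [1] showed that, for complex sources, the second-order CGF derivatives follow a constrained factor (CONFAC) decomposition. They cancel the noise by subtracting derivatives taken at two points, which works because a Gaussian CGF is quadratic. They leave open where the differentiation points should be placed; see [6] for a data-driven rule.

Existing consistency results rely on a model of the noise. The polynomial-time algorithms of [7]–[9] assume that it is Gaussian, as does the recent account of identifiability in [10]. The works [11], [12] allow unknown laws, but require independence between noise components. The outlier-robust algorithm of [13] has an error bound that depends on the amount of corruption and does not vanish with the sample size.

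In this work, we only bound the power of the noise and assume that it is independent of the sources. It may be impulsive, nonstationary, correlated in space and time, and designed with knowledge of the mixing matrix. Such a noise can imitate any source weaker than itself. We show that, for BPSK and 4-PSK sources and the matrices considered here, this is the only obstacle, even for polynomial-time algorithms.

*Contributions:* Our results are the following.

- Under assumptions H1–H4 of Section III, we give a consistent polynomial-time algorithm (Theorem 1). It needs neither the source laws nor the number of sources. We know of no published polynomial-time method that is consistent under this noise model at any SNR, even for square mixtures.
- The SNR required by the algorithm is optimal for BPSK and 4-PSK. It is within 0.69 dB of optimal for other even-order PSK, and within 1.25 dB for square QAM (Theorem 3 and Section VII).
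- We prove a dimension-free denoising theorem (Theorem 2). A least-squares projection onto vectors with certified moments preserves, up to a small error, the structure "signal plus independent noise" and the noise power bound.

Several ingredients come from earlier work. We place the differentiation points at zeros of the characteristic function. Zeros of Fourier transforms have long been used to identify image blurs [14], [15], and analytic properties of generating functions underlie [12]. Certified moment bounds are used in [13] and hold automatically for sub-Gaussian laws [16], but not for the noises considered here. Our rounding step follows [17]. The converse uses the symmetrization argument of arbitrarily varying channels [18].

Section II recalls sum-of-squares certificates. Section III formulates the problem and states the main result. Section IV develops the denoising step, and Section V studies uniqueness. Section VI presents and analyzes the algorithm. Section VII evaluates the thresholds, and Section VIII concludes.

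*Notations:* We identify $\mathbb C^N$ with $\mathbb R^{2N}$ and write $\langle\xi,z\rangle=\Re(\xi^Hz)$. The norm is Euclidean for vectors and tensors, and spectral for matrices. Matrix inequalities refer to the positive semidefinite order. The operator $\operatorname{off}$ sets the diagonal of a second-order tensor to zero, and $\operatorname{avg}$ is the mean over $m=1,\dots,M$. We put
$$\operatorname{dist}(a,b)=\Big(1-\frac{|a^Hb|^2}{\|a\|^2\|b\|^2}\Big)^{1/2},\qquad \operatorname{lev}(y)=\sup_{\|v\|=1}\big(\mathrm E\langle v,y\rangle^2\big)^{1/2}.$$
The first quantity is the spectral distance between the projectors onto $\mathbb Ca$ and $\mathbb Cb$, and is at most $\|a-b\|/\|a\|$. The second is called the *level* of the random vector $y$.

## II. Preliminaries: Sum-of-Squares Certificates

We write SoS for a sum of squares of real polynomials. Nonnegative univariate polynomials and nonnegative binary forms are SoS. The SoS of bounded degree form a closed convex cone, so their expectations are SoS. We also use:

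**(F)** If a form $P$ of even degree $q$ has a coefficient tensor of norm at most $a$, then $a\|\xi\|^q\pm P(\xi)$ is SoS.

To see this, view $P$ as a quadratic form in $\xi^{\otimes q/2}$.

*Definition 1:* For a random vector $y$, let $\|y\|_{(d)}$ be the least $L$ such that $L^q\|\xi\|^q-\mathrm E\langle\xi,y\rangle^q$ is SoS for $q=2,4,\dots,2d$.

*Lemma 1:* The map $y\mapsto\mathrm E\langle\xi,y\rangle^q$ is convex for the SoS order. Hence $\|\cdot\|_{(d)}$ is a norm, and conditional expectation does not increase it. If $s$ has independent centered complex entries bounded by $b$, then $\|Hs\|_{(d)}\le2b\|H\|\sqrt{2d}$. If $\nu\sim\mathcal N(0,\tau^2I_{2N})$, then $\|\nu\|_{(d)}\le\tau\sqrt{2d}$.

*Proof:* The binary form $u^q-v^q-qv^{q-1}(u-v)$ is nonnegative. Thus Jensen's inequality holds in the SoS order, which gives the first assertions.

Next, $Hs=\mathrm E[H(s-s')\mid s]$ for an independent copy $s'$. Let $X_k=\langle\xi,h_k(s_k-s_k')\rangle$. Only even powers survive in the expansion of $\mathrm E(\sum_kX_k)^q$. Both $\mathrm EX_k^{2l}$ and $(2b|h_k^H\xi|)^{2l}-\mathrm EX_k^{2l}$ are nonnegative binary forms in the real and imaginary parts of $h_k^H\xi$. Since $\binom{q}{2l_1,\dots,2l_K}\le q^{q/2}\binom{q/2}{l_1,\dots,l_K}$, the moment is at most $(4qb^2\|H^H\xi\|^2)^{q/2}$ in the SoS order. The Gaussian moments are $(q-1)!!\,\tau^q\|\xi\|^q$. □

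The algorithm uses variables $\xi,u\in\mathbb C^N$ and $t\in\mathbb R$, with parameters $\rho,\gamma>0$ fixed later. We write $P\preceq Q$ if
$$Q-P=S_0+S_1(\rho^2-\|\xi\|^2)+S_2(\gamma^{-2}-t^2)+S_3(1-\|u\|^2),$$
where $S_0,S_1,S_2$ are SoS and $S_3$ is any polynomial. A *pseudo-expectation* of degree $D$ is a linear functional $\tilde{\mathrm E}$ on polynomials of degree at most $D$, with $\tilde{\mathrm E}1=1$, that respects all such relations of degree at most $D$. It satisfies the Cauchy–Schwarz inequality.

For a polynomial $P$ with coefficients in a Hilbert space, write $\|P\|_*\le a$ if $\|P\|^2\preceq a^2$, and put $[P]=(\tilde{\mathrm E}\|P\|^2)^{1/2}$. Both quantities obey the triangle inequality, and a linear map multiplies them by at most its norm. Moreover,
$$[P]\le\|P\|_*,\qquad\|P\otimes Q\|_*\le\|P\|_*\|Q\|_*,\qquad[P\otimes Q]\le\|P\|_*[Q].\tag{1}$$
These rules hold because $\|P+Q\|^2\preceq(1+c)\|P\|^2+(1+1/c)\|Q\|^2$ for $c>0$, and because a relation $\preceq$ may be multiplied by an SoS. Every certificate below has degree bounded in terms of two integers $d$ and $J$ only. We take $D$ larger than all these degrees.

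## III. Problem Formulation

An array of $N\ge2$ sensors receives $K$ sources:
$$z(m)=Hs(m)+e(m),\qquad m=1,\dots,M,$$
where $H=[h_1,\dots,h_K]\in\mathbb C^{N\times K}$. For $w\in\mathbb C$, define
$$f_k(w)=\mathrm E\exp(i\Re(\bar ws_k)),\qquad c_k(w)=\mathrm E[s_k\exp(i\Re(\bar ws_k))].$$
Fix $b,\beta\ge1$ and $\mu,\delta,\varepsilon\in(0,1)$. We make four assumptions.

**H1.** The source samples are independent over $k$ and $m$, and their laws do not depend on $m$. They are centered, have unit variance and are bounded by $b$. Each source has a *null*: a point $w_k$ with $f_k(w_k)=0$ and $|c_k(w_k)|\ge\mu$.

**H2.** The noise sequence is independent of the sources. For a known $\sigma>0$, it satisfies $\operatorname{avg}\langle v,e(m)\rangle^2\le\sigma^2$ for every unit vector $v$.

**H3.** We have $\|H\|\le\beta\sigma$, and $\operatorname{dist}(h_j,h_k)\ge\delta$ for $j\ne k$.

**H4.** For every $k$, we have $\sigma|w_k|\le(1-\varepsilon)\frac\pi2\|h_k\|$.

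H4 is the SNR condition. For 4-PSK it reads $(1-\varepsilon)^2\|h_k\|^2\ge2\sigma^2$. Since $\sigma$ is only an upper bound, H3 does not exclude weak noise. Independent uniformly distributed columns of length $\ell\sigma$, with $K\le aN$, satisfy H3 with $\beta=\ell(2+\sqrt a)$ and $\delta=1/2$, with probability tending to one as $N$ grows.

***Theorem 1:*** *There are a constant $C=C(b,\beta,\mu,\delta,\varepsilon)$ and a randomized algorithm, depending only on these five parameters, with the following property. Suppose that H1–H4 hold and $M\ge N^C$. Given the observations and $\sigma$, the algorithm runs in time $M^C$. With probability at least $1-2M^{-1/4}$, it returns exactly $K$ vectors which, after reordering, satisfy*
$$\max_k\operatorname{dist}(\hat h_k,h_k)\le N^C\sqrt{\frac{\log M}{M}}.$$

The proof is completed in Section VI. In it, $c$ and $C$ denote positive constants depending only on the five parameters, and $C_d$ may also depend on $d$. We condition on the noise sequence, rescale so that $\sigma=1$, and set
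$$\rho_0=(1-\varepsilon)\tfrac\pi2,\qquad\rho=(1-\tfrac\varepsilon2)\tfrac\pi2,\qquad a_k=h_k/\|h_k\|.$$

### A. Generating function of the observations

Consider any mixture $z=Hs+e$, with $e$ independent of $s$ and of finite level. Let $\phi=\exp(i\langle\xi,z\rangle)$ and $\Psi_e=\mathrm E\exp(i\langle\xi,e\rangle)$. Then
$$\Psi(\xi):=\mathrm E\phi=\Psi_e(\xi)\prod_kf_k(h_k^H\xi).$$

The function $x\mapsto\cos\sqrt{\min(x,\pi^2)}$ is convex and lies below $\cos\sqrt x$. Its tangent at $t_0^2$ gives
$$\cos t\ge\cos t_0-\frac{\sin t_0}{2t_0}(t^2-t_0^2),\qquad t\in\mathbb R,\quad0<t_0<\pi/2.\tag{2}$$
This yields a classical bound of Mandelstam–Tamm type [19]:
$$\Re\Psi_e(\xi)\ge\cos t_0\quad\text{whenever}\quad\operatorname{lev}(e)\|\xi\|\le t_0<\pi/2.\tag{3}$$
Applied to a source, it shows that $|w_k|\ge\pi/2$. Hence H4 implies $\|h_k\|\ge1$, and H3 implies $K\le\beta^2N$.

### B. Differentiation of $\Psi$

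Define
$$g=\mathrm E[z\phi],\quad\alpha=\mathrm E[s\phi],\quad n=\mathrm E[e\phi],\quad A=\operatorname{off}\mathrm E[(s\otimes s)\phi],\quad g_e=\mathrm E[e\exp(i\langle\xi,e\rangle)].$$
The vector $g$ collects first-order derivatives of $\Psi$. Factorizing these expectations by independence gives the core equations
$$g=H\alpha+n,\qquad\operatorname{off}(\alpha\otimes\alpha)=\Psi A,\qquad\Psi_e\,n=\Psi g_e.\tag{4}$$
With $\Pi_k(\xi)=\prod_{j\ne k}f_j(h_j^H\xi)$, we also have
$$h_k^H\xi=w_k\quad\Longrightarrow\quad\Psi=0,\quad g=c_k(w_k)\,\Pi_k\,\Psi_e\,h_k.\tag{5}$$

The families $(s_j)$ and $(s_js_k)_{j<k}$ are orthonormal. Thus, for any complex random variable $\chi$ with $\mathrm E|\chi|^2\le1$,
$$\|\mathrm E[s\chi]\|\le1,\qquad\|\operatorname{off}\mathrm E[(s\otimes s)\chi]\|\le\sqrt2,\qquad\|\mathrm E[y\chi]\|\le\sqrt2\operatorname{lev}(y).\tag{6}$$

*Remark 1:* We have $\Psi^2\nabla^2\log\Psi=\Psi\nabla^2\Psi-\nabla\Psi\nabla\Psi^T$. Near a simple zero of $\Psi$ caused by one source, the CONFAC slices of [1], taken at imaginary arguments, are therefore dominated by the block of that source.

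## IV. The Projection Approach

By (3), the zeros of $\Psi$ in the ball $\|\xi\|\le\rho$ all come from sources. The difficulty is to find them without an exponential search. We would like to replace $\Psi$ by a Taylor polynomial of fixed degree, but heavy tails prevent this.

Discarding large samples does not help. For example, a random real coordinate vector multiplied by $\pm\sqrt{2N}$ has level one and constant norm, but its fourth moment along each axis is $2N$.

### A. Denoised formulation of the mixture

A random vector $x$ has *Poincaré constant* $C_P$ if $\operatorname{Var}\psi(x)\le C_P\,\mathrm E\|\nabla\psi(x)\|^2$ for every smooth $\psi$ with bounded gradient.

***Theorem 2:*** *Let $y=x+e$, where $x$ is centered, has Poincaré constant $C_P$ and is independent of $e$. Suppose that $y$ has finite moments of order $2d$ and $\operatorname{lev}(y)\le B$. For $L>0$, let $r$ minimize $\mathrm E\|y-r\|^2$ subject to $\|r\|_{(d)}\le L$. Put $e'=\mathrm E[r\mid e]$ and $\vartheta=B\sqrt{C_Pd}/L$. Then*
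$$r=x+e'+\Delta,$$
*where $e'$ is independent of $x$ and*
$$\|e'\|_{(d)}\le L,\qquad\operatorname{lev}(\Delta)\le\vartheta,\qquad\operatorname{lev}(e')^2\le\operatorname{lev}(e)^2+2B\vartheta+\vartheta^2.$$

The bounds depend neither on the dimension nor on the higher moments of $e$. The projection may alter the noise considerably. The point is that the alteration is almost a function of the noise alone.

*Proof:* All vectors are regarded as real.

*Step 1: multipliers.* The constraint says that $\mathrm E\,\Lambda\langle\xi,r\rangle^q\le L^q\Lambda\|\xi\|^q$ for each even $q\le 2d$ and each linear functional $\Lambda$ that is nonnegative on SoS forms of degree $q$. The feasible set is convex by Lemma 1 and closed in mean square by Fatou's lemma. Hence $r$ exists.

Put $S_q=L^q\|\xi\|^q-\mathrm E\langle\xi,r\rangle^q$. By (F), the zero vector is strictly feasible. The Lagrange multiplier theorem for convex cone constraints [20, §8.3] therefore gives functionals $\Lambda_q$, nonnegative on SoS, such that $\Lambda_qS_q=0$ and $r$ is the unconstrained minimizer of $\mathrm E[\frac12\|y-r\|^2+F(r)]$, where
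$$F(v)=\sum_{q=2,4,\dots,2d}\frac1q\Lambda_q\langle\xi,v\rangle^q.$$
The polynomial $F$ is convex, since
$$\nabla^2F(v)=\sum_q(q-1)\Lambda_q\big[\langle\xi,v\rangle^{q-2}\xi\xi^T\big]\ge0.$$
Pointwise minimization gives $y=r+\nabla F(r)$. Thus $r=p(y)$, where $p=(I+\nabla F)^{-1}$ is smooth, 1-Lipschitz and fixes the origin.

*Step 2: a matrix identity.* Write $S_q=\sum_jP_j^2$. Then $\Lambda_qP_j^2=0$. By Cauchy–Schwarz, $\Lambda_q(P_jP)=0$ for every form $P$ of degree $q/2$. It follows that $\Lambda_q[\xi\,\nabla S_q^T]=0$, that is,
$$\Lambda_q\big[\xi\,\mathrm E(\langle\xi,r\rangle^{q-1}r^T)\big]=L^q\Lambda_q\big[\|\xi\|^{q-2}\xi\xi^T\big].$$
Summing over $q$ gives
$$\mathrm E[(y-r)r^T]=\Gamma:=\sum_qL^q\Lambda_q\big[\|\xi\|^{q-2}\xi\xi^T\big]\ge0.$$
Since $\mathrm Eyy^T=\mathrm Err^T+2\Gamma+\mathrm E(y-r)(y-r)^T$, we obtain
$$\mathrm Err^T\le\mathrm Eyy^T,\qquad\Gamma\le\tfrac12B^2I.\tag{7}$$

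*Step 3: the Jacobian.* The map $I-p$ has symmetric Jacobian $Q=I-(I+\nabla^2F(r))^{-1}$, and $Q^2\le Q\le\nabla^2F(r)$. For each vector $v$, the form $\langle v,\xi\rangle^2S_{q-2}$ is SoS, with $S_0=0$. Therefore
$$\mathrm EQ^2\le\sum_q(q-1)L^{q-2}\Lambda_q\big[\|\xi\|^{q-2}\xi\xi^T\big]\le\frac{2d}{L^2}\Gamma\le\frac{dB^2}{L^2}I.$$

*Step 4: conclusion.* Since $x$ is centered, $-\Delta=(y-r)-\mathrm E[y-r\mid e]$. For a unit vector $v$, apply the Poincaré inequality, conditionally on $e$, to $x\mapsto\langle v,(I-p)(x+e)\rangle$. This gives
$$\mathrm E\langle v,\Delta\rangle^2\le C_P\,\mathrm E\|Qv\|^2\le\vartheta^2.$$
By (7), it follows that $(\mathrm E\langle v,x+e'\rangle^2)^{1/2}\le(\mathrm E\langle v,x+e\rangle^2)^{1/2}+\vartheta$. Squaring and cancelling $\mathrm E\langle v,x\rangle^2$ bounds $\operatorname{lev}(e')$. The bound on $\|e'\|_{(d)}$ follows from Lemma 1. □

### B. Denoising the observations

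Let $d$ be even and take $L=d^{3/4}$. Then $L\gg\sqrt d$, which makes $\vartheta$ small, and $L\ll d$, which makes Taylor expansion accurate. To obtain a Poincaré inequality for discrete sources, we add an artificial noise $\nu\sim\mathcal N(0,\tau^2I_{2N})$ with $\tau^2=\varepsilon/4$.

*Lemma 2:* The vector $x=Hs+\nu$ has a Poincaré constant depending only on $b,\beta,\varepsilon$.

*Proof.* See Appendix I.

Let $\operatorname{clip}$ be the projection onto the ball of radius $B_0=M^{1/(16d)}$. The algorithm forms $\hat y(m)=\operatorname{clip}(z(m))+\nu(m)$, with independent $\nu(m)$, and solves the convex program
$$\min\ \operatorname{avg}\|\hat y(m)-\hat r(m)\|^2\quad\text{subject to}\quad\|\hat r\|_{(d)}\le L.\tag{8}$$
The constraint refers to the empirical law of the $\hat r(m)$.

For the analysis, apply Theorem 2 to $x=Hs+\nu$ and to a noise uniformly distributed over the points $\operatorname{clip}(e(m))$. This noise has level at most one, so we may take $B^2=\beta^2+2$. From now on, $r,e',\Delta$ refer to this application.

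*Lemma 3:* If $M\ge N^{C_d}$, then, with probability at least $1-M^{-1/4}-M^{-1}$, the empirical moment tensors of $\hat r$ of orders at most $d$ differ from those of $r$ by at most $N^{C_d}M^{-1/(16d)}$.

*Proof.* See Appendix I.

### C. Polynomial form of the core equations

Let $T(t)=\sum_{\ell<d}(it)^\ell/\ell!$. The algorithm computes the polynomials
$$\Psi^\#(\xi)=\operatorname{avg}T(\langle\xi,\hat r(m)\rangle),\qquad g^\#(\xi)=\operatorname{avg}\hat r(m)\,T(\langle\xi,\hat r(m)\rangle).$$
We compare them with the *ideal mixture* $y^\circ=Hs+e^\circ$, where $e^\circ=\nu+e'$. For each function of Section III, a superscript $\circ$ denotes its version for this mixture with $\exp(it)$ replaced by $T(t)$.

Put $\sigma_1^2=1+\varepsilon/2$. Then $\sigma_1\rho<\pi/2$, and we set $\kappa=\frac12\cos(\sigma_1\rho)$.

*Lemma 4:* Fix $\eta>0$. For $d$ large enough, independently of $N$, and for $M$ at least a sufficiently large fixed power of $N$, the following hold on the event of Lemma 3.

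(a) We have $\operatorname{lev}(e^\circ)\le\sigma_1$. On $\|\xi\|\le\rho$, the polynomials $\Psi^\circ,g^\circ$ are within $\eta$ of the functions $\Psi,g$ of the ideal mixture.

(b) We have $\|\Psi^\#-\Psi^\circ\|_*\le\eta$ and $\|g^\#-g^\circ\|_*\le\eta$.

(c) We have $\|\alpha^\circ\|_*,\|A^\circ\|_*,\|g_e^\circ\|_*\le4$ and $\kappa^2\preceq|\Psi_e^\circ|^2$.

(d) We have $g^\circ=H\alpha^\circ+n^\circ$, and
$$\|\operatorname{off}(\alpha^\circ\otimes\alpha^\circ)-\Psi^\circ A^\circ\|_*\le\eta,\qquad\|\Psi_e^\circ n^\circ-\Psi^\circ g_e^\circ\|_*\le\eta.$$

*Proof.* See Appendix II.

## V. Uniqueness Study

We first show that an approximate zero certifies a column, whatever the noise.

*Lemma 5:* Suppose that $\operatorname{lev}(e)\le1$, $\|\xi\|\le\rho$ and $g(\xi)\ne0$. Then, with $C_0=7\beta^2/\cos\rho$,
$$\min_k\operatorname{dist}(g(\xi),h_k)\le C_0\frac{|\Psi(\xi)|}{\|g(\xi)\|^2}.$$

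*Proof:* By (3), (4) and (6), we have $\|n\|\le\sqrt2|\Psi|/\cos\rho$, as well as $\|n\|\le\sqrt2$ and $\|\alpha\|\le1$. Let $k$ maximize $|\alpha_k|$, and let $\alpha'$ be $\alpha$ with that entry set to zero. Then
$$\|\alpha\|^2\|\alpha'\|^2\le\|\alpha\|^4-\sum_j|\alpha_j|^4=\|\Psi A\|^2\le2|\Psi|^2.$$
Consequently,
$$\|g\|\,\|g-\alpha_kh_k\|\le(\beta\|\alpha\|+\|n\|)(\beta\|\alpha'\|+\|n\|)\le C_0|\Psi|.\qquad\square$$

Conversely, every column has zeros at which the other sources do not make $g$ too small.

*Lemma 6:* There are constants $c_1,C_1>0$ such that the following hold for each $k$.

(a) Some $\xi_k$ satisfies $\|\xi_k\|\le\rho$, $h_k^H\xi_k=w_k$ and $|\Pi_k(\xi_k)|\ge c_1$.

(b) Let $v$ be a unit vector with $|a_k^Hv|\ge1-\varepsilon/8$, and let $o\sim\mathcal{CN}(0,\varepsilon^2I/(512N))$. With probability at least $1/2$, the line $o+\mathbb Cv$ contains a point $\xi$ with $\|\xi\|\le\rho-\varepsilon/4$, $h_k^H\xi=w_k$ and $|\Pi_k(\xi)|\ge N^{-C_1}$.

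*Proof.* See Appendix III.

By (5) and these two lemmas, the columns of $H$ are exactly the directions of the nonzero vectors $g(\xi)$ at the zeros of $\Psi$ in the ball. Thus $H$ is essentially unique. Uniqueness fails when the noise can imitate a source.

***Theorem 3:*** *Suppose that $\operatorname{lev}(s_k)\|h_k\|<\sigma$ for some $k$. Obtain $H'$ by replacing $h_k$ with any vector $h'$ of the same norm. There are noise sequences satisfying H2 for which the total variation distance between the observations under $H$ and under $H'$ tends to zero as $M\to\infty$. In particular, if $h'$ is not collinear with any column of $H$, no estimator is consistent for both matrices.*

*Proof:* Let $s'(m)$ be an independent copy of source $k$. Use the noise $h's'(m)$ with $H$, and the noise $h_ks'(m)$ with $H'$. The observations then have the same law. By the law of large numbers, both noises satisfy the power bound with probability tending to one. Replace them by zero otherwise. □

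## VI. Blind Identification Algorithm

A semidefinite program on the denoised data proposes directions. A line search on the original data then turns good directions into accurate columns.

### A. Line search

In this subsection, $\Psi$ and $g$ refer to a noise uniformly distributed over $e(1),\dots,e(M)$. They are the expectations of
$$\hat\Psi(\xi)=\operatorname{avg}\exp(i\langle\xi,z(m)\rangle),\qquad\hat g(\xi)=\operatorname{avg}z(m)\exp(i\langle\xi,z(m)\rangle).$$
Appendix III shows that $(\Psi,g)$ is $CN$-Lipschitz and that, with probability at least $1-1/M$,
$$\sup_{\|\xi\|\le\rho}\|(\hat\Psi,\hat g)-(\Psi,g)\|\le\omega:=CN\sqrt{\log M/M}.\tag{9}$$
Set $\gamma_1=\mu N^{-C_1}\cos\rho$ and $\omega_*=50C_0\omega/\gamma_1^2$. We take $M$ large enough that $\omega\le\gamma_1/4$.

Given a unit vector $v$, the line search draws $o$ as in Lemma 6(b). It scans a grid of mesh $M^{-1/2}$ on the part of $o+\mathbb Cv$ inside the ball $\|\xi\|\le\rho$. It outputs $\hat g/\|\hat g\|$ at each point where
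$$|\hat\Psi|\le2\omega\quad\text{and}\quad\|\hat g\|\ge\gamma_1/2.$$

*Lemma 7:* On the event (9), every output is within $\omega_*$ of a column. If $|a_k^Hv|\ge1-\varepsilon/8$, then with probability at least $1/2$ some output is within $\omega_*$ of $h_k$.

*Proof:* At an accepted point, $|\Psi|\le3\omega$ and $\|g\|\ge\gamma_1/4$. By Lemma 5, the output is within $48C_0\omega/\gamma_1^2+2\omega/\gamma_1\le\omega_*$ of a column.

At the point given by Lemma 6(b), equations (3) and (5) show that $\Psi=0$ and that $g$ is a multiple of $h_k$ of norm at least $\gamma_1$. At the nearest grid point, $(\hat\Psi,\hat g)$ differs from these values by at most $2\omega$. That point is accepted, and its output is within $4\omega/\gamma_1\le\omega_*$ of $h_k$. □

### B. Search for directions

Set $\gamma=2\kappa\mu c_1$ and $\theta=\varepsilon/32$. Choose an integer $J\ge2$ such that
$$\beta^2(1-\delta^2)^{(J-2)/2}\le\tfrac1{10},\qquad(2\beta^2)^{-1/(J-1)}\ge1-\theta.\tag{10}$$
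We then choose $\eta$ as required in the proof of Lemma 8, $d$ as in Lemma 4, and $D$ as in Section II. All these are constants. Finally, $M\ge N^C$ ensures that $\omega_*<\min\{\delta/4,\,1/(20JK)\}$.

Given a list $\mathcal L$ of unit vectors and an integer $K'\ge1$, we seek a pseudo-expectation of degree $D$ such that
$$[\Psi^\#]\le2\eta,\qquad[u-tg^\#]\le\frac{2\eta}\gamma,\qquad\tilde{\mathrm E}uu^H\le\frac{\beta^2}{K'}I,\qquad\tilde{\mathrm E}\sum_{\hat a\in\mathcal L}|\hat a^Hu|^{2J}\le\frac14.\tag{11}$$
This is a semidefinite program. Call $\mathcal L$ *correct* if its members are within $\omega_*$ of distinct columns.

*Lemma 8:* Work on the event of Lemma 3. Suppose that $\mathcal L$ is correct and that the set $\mathcal U$ of missing columns has size $K'\ge1$. Then (11) is feasible, and every solution satisfies
$$\sum_{k\in\mathcal U}\tilde{\mathrm E}|a_k^Hu|^{2J}\ge\tfrac12.$$

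*Proof:* Since $\sum_ka_ka_k^H\le\beta^2I$, H3 and (10) give
$$\sum_{j\ne k}|a_j^Ha_k|^J\le\tfrac1{10}.\tag{12}$$
Also, $\|(\hat a\hat a^H)^{\otimes J}-(aa^H)^{\otimes J}\|\le J\operatorname{dist}(\hat a,a)$ for unit vectors. Replacing the members of $\mathcal L$ by the true unit columns therefore changes the last expression in (11) by at most $1/20$.

*Feasibility.* Draw $k$ uniformly from $\mathcal U$, and take $\xi=\xi_k$ from Lemma 6(a). For the ideal mixture, (3) and (5) give $\Psi(\xi_k)=0$ and $\|g(\xi_k)\|\ge\gamma$. Set $t=1/\|g(\xi_k)\|$ and $u=tg(\xi_k)$, so that $uu^H=a_ka_k^H$. The expectation over $k$ satisfies (11), by Lemma 4(a), (b) and (12).

*Arbitrary solutions.* Lemma 4(b) gives $[\Psi^\circ]\le3\eta$. Parts (c) and (d), with (1), give
$$\kappa[n^\circ]\le[\Psi_e^\circ n^\circ]\le13\eta,\qquad[\operatorname{off}(\alpha^\circ\otimes\alpha^\circ)]\le13\eta.$$
Hence $[u-tH\alpha^\circ]\le C\eta$. Since $\|u\|_*\le1$ and $\|tH\alpha^\circ\|_*\le4\beta/\gamma$, telescoping yields
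$$[u^{\otimes J}-(tH\alpha^\circ)^{\otimes J}]\le C\eta.$$

Let $W$ be the part of $(\alpha^\circ)^{\otimes J}$ whose indices are not all equal. In each of its entries, some index differs from the first. Thus
$$\|W\|^2\preceq(J-1)\|\alpha^\circ\|^{2J-4}\,\|\operatorname{off}(\alpha^\circ\otimes\alpha^\circ)\|^2,$$
and $[W]\le C\eta$. The map $H^{\otimes J}$ sends the diagonal part into $\mathcal V=\operatorname{span}\{a_k^{\otimes J}\}$. With $P_{\mathcal V}$ the orthogonal projector onto $\mathcal V$, we obtain
$$[(I-P_{\mathcal V})u^{\otimes J}]\le C\eta.$$
This constant does not depend on $\eta$ or $d$. We choose $\eta$ so that $(C\eta)^2\le1/10$.

By (12), the Gram matrix of the $a_k^{\otimes J}$ is at least $0.9I$. Hence
$$\sum_k\tilde{\mathrm E}|a_k^Hu|^{2J}\ge0.9\,\tilde{\mathrm E}\|P_{\mathcal V}u^{\otimes J}\|^2\ge0.81.$$
The columns already found contribute at most $1/4+1/20=0.3$. □

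We extract a direction by Gaussian reweighting, as in [17]. For $1\le j<J$, let $U$ be the $2j$-th tensor power of $u$, regarded as a real vector. For a real tensor $G$ with independent standard Gaussian entries, define the Hermitian matrix
$$Y_j(G)=\tilde{\mathrm E}\big[\langle G,U\rangle\,uu^H\big].$$

*Lemma 9:* In the setting of Lemma 8, there are $k\in\mathcal U$ and $1\le j<J$ with the following property. With probability at least $N^{-C}$, a unit eigenvector $v$ for the largest eigenvalue of $Y_j(G)$ satisfies $|a_k^Hv|\ge1-\varepsilon/8$.

*Proof:* Put $\lambda=\beta^2/K'$. By Lemma 8, there is $k\in\mathcal U$ for which the numbers $m_l=\tilde{\mathrm E}|a_k^Hu|^{2l}$ satisfy
$$\lambda\ge m_1\ge\dots\ge m_J\ge\lambda/(2\beta^2).$$
By (10), some $j<J$ has $m_{j+1}\ge(1-\theta)m_j$. The matrix $X=\tilde{\mathrm E}[|a_k^Hu|^{2j}uu^H]/m_j$ is then positive semidefinite with trace one, and $a_k^HXa_k\ge1-\theta$.

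Write $Y_j(G)=\sum_\iota G_\iota Y_\iota$. For a unit vector $v$ and vectors $v_\iota$ with $\sum_\iota\|v_\iota\|^2=1$, Cauchy–Schwarz and $\|U\|^2=1$ give
$$\Big|\sum_\iota v_\iota^HY_\iota v\Big|^2\le\Big(\tilde{\mathrm E}\sum_\iota|v_\iota^Hu|^2\Big)\,\tilde{\mathrm E}|u^Hv|^2\le\lambda^2.$$
Thus $\|\sum_\iota Y_\iota^2\|\le\lambda^2$. For Hermitian $N\times N$ matrices, [21, Thm. 4.1.1] states that
$$\mathrm E\Big\|\sum_\iota G_\iota Y_\iota\Big\|\le\Big(2\log(2N)\,\Big\|\sum_\iota Y_\iota^2\Big\|\Big)^{1/2}.$$

The form $|a_k^Hu|^2$ is given by a real projector of rank two. Hence $|a_k^Hu|^{2j}=2^{j/2}\langle G_0,U\rangle$ for a unit tensor $G_0$. Decompose $G=\zeta G_0+G'$ orthogonally, so that $\zeta$ is standard Gaussian and independent of $G'$. Then
$$Y_j(G)=\zeta\,2^{-j/2}m_jX+Y_j(G').$$
By the inequalities of Jensen and Markov, $\|Y_j(G')\|\le2\lambda\sqrt{2\log(2N)}$ with probability at least $1/2$. Independently, $\zeta$ exceeds any fixed multiple of $\sqrt{\log(2N)}$ with probability at least $N^{-C}$.

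With probability at least $N^{-C}$, the matrix $Y_j(G)$ is therefore a positive multiple of $X+X'$ with $\|X'\|\le\theta$. Its leading eigenvector satisfies $v^HXv\ge1-3\theta$, and so
$$2-4\theta\le\operatorname{tr}\big(X(a_ka_k^H+vv^H)\big)\le1+|a_k^Hv|.\qquad\square$$

**Algorithm 1: Identification from generating function nulls**

1. Solve (8), form $\Psi^\#$ and $g^\#$, and set $\mathcal L=\emptyset$.
2. Repeat the following pass $\lfloor\beta^2N\rfloor$ times.
   - Solve (11) for each $K'=1,\dots,\lfloor\beta^2N\rfloor$.
   - For each solution and each $1\le j<J$, draw $\lceil N^C\log M\rceil$ tensors $G$. Run the line search from the leading eigenvector of each $Y_j(G)$.
   - Consider the outputs in turn. Append an output to $\mathcal L$ if its distance to every member exceeds $\delta/2$.
3. Return $\mathcal L$.

*Proof of Theorem 1:* Work on the event (9) and the event of Lemma 3. By Lemma 7 and $\omega_*<\delta/4$, an output is appended exactly when it approximates a missing column. The list thus remains correct.

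If columns are missing, one of the values of $K'$ equals their number. Lemmas 7–9 then show that the pass finds a new column with probability at least $1-M^{-2}$. Since $K\le\beta^2N\le M$, all columns are found except with probability at most $1/M$.

The total failure probability is at most $M^{-1/4}+3/M\le2M^{-1/4}$. The error is at most $\omega_*\le N^C\sqrt{\log M/M}$. The running time is bounded below. □

### Numerical complexity

We count operations on real numbers. Program (8) has $2NM$ variables and a bounded convex feasible set containing a ball. A separating hyperplane is obtained from a semidefinite program of size $N^{O(d)}$ over the functionals $\Lambda$. Program (11) has size $N^{O(D)}$. The ellipsoid method [22] solves both to accuracy $e^{-M}$ in time $M^C$.

This accuracy suffices. The bound of Lemma 3 absorbs the error in (8). An approximate solution of (11) becomes a true pseudo-expectation after mixing it with an exponentially small multiple of the uniform law on the domain of $(\xi,u,t)$. The bounds in Lemmas 8 and 9 have slack for this change.

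There are $N^C\log M$ line searches, each of cost $O(NM^2)$. The total time is therefore $M^C$.

## VII. Thresholds for Usual Constellations

Define $\mathrm{SNR}_k=\|h_k\|^2/(2\sigma^2)$. For white circular noise of level $\sigma$, this is the total received power of source $k$ divided by the noise power at one sensor. Theorem 1 applies at any fixed margin above $2|w_k|^2/\pi^2$. Theorem 3 applies below $1/(2\operatorname{lev}(s_k)^2)$.

For a symmetric source and $|\zeta|=1$, we have $|c_k(t\zeta)|\ge|\frac{d}{dt}f_k(t\zeta)|$. To verify H1, it thus suffices to find a simple zero along a ray.

- *BPSK:* On the real axis $f(t)=\cos t$, so we take $w=\pi/2$.
- *Square $Q^2$-QAM, including 4-PSK ($Q=2$):* Along an axis, $f(t)=\sin(Qat)/(Q\sin at)$ with $a^2=3/(2(Q^2-1))$. We take $w=\pi/(Qa)$.
- *Even-order PSK:* The function $f$ is real, and its mean on the circle $|w|=t$ is the Bessel function $J_0(t)$. Hence $f$ vanishes at some point of modulus $j_0\approx2.405$, the first zero of $J_0$. The radial derivative there is $-\mathrm E[V\sin(j_0V)]$ for a real projection $V$ of the source. It is nonzero because $|V|\le1$, $j_0<\pi$ and $V$ is not identically zero.

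| Source | No consistent estimator below | Polynomial time above | Gap |
|---|---|---|---|
| BPSK | $1/2$ | $1/2$ | none |
| 4-PSK | $1$ | $1$ | none |
| 8-PSK and other even orders $\ge6$ | $1$ | $2j_0^2/\pi^2\approx1.172$ | 0.69 dB |
| 16-QAM | $1$ | $5/4$ | 0.97 dB |
| Square $Q^2$-QAM | $1$ | $\frac43(1-Q^{-2})$ | below 1.25 dB |

## VIII. Conclusion

Under H1–H4, underdetermined mixtures can be identified consistently and in polynomial time with no model of the noise beyond its independence from the sources and a power bound. For BPSK and 4-PSK, the computational and statistical SNR thresholds coincide. The proof takes derivatives at nulls of the generating function, and finds those nulls after a projection that removes heavy tails while almost preserving independence.

The algorithm is not practical as it stands, since its exponent grows rapidly as the margin shrinks. We have not determined the exact threshold for 8-PSK or larger QAM, and the result does not cover an unbounded ratio $K/N$.

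## Appendix I

*Proof of Lemma 2:* This is a product version of a known property of Gaussian convolutions [23]. Let $\bar\psi(v)=\mathrm E\psi(v+\nu)$ and $v_k=h_k(s_k'-s_k)$, where $s'$ is an independent copy of $s$. The Gaussian Poincaré and Efron–Stein inequalities [24] give
$$\operatorname{Var}\psi(x)\le\tau^2\,\mathrm E\|\nabla\psi(x)\|^2+\tfrac12\sum_k\mathrm E\big(\bar\psi(Hs+v_k)-\bar\psi(Hs)\big)^2.$$
Each difference equals $\int_0^1\mathrm E_\nu\langle\nabla\psi(Hs+\nu+tv_k),v_k\rangle\,dt$. The likelihood ratio of $\nu+tv_k$ with respect to $\nu$ has second moment at most $\exp(4b^2\beta^2/\tau^2)$. By a change of measure and Cauchy–Schwarz, the $k$-th expectation in the sum is at most
$$4b^2\exp(4b^2\beta^2/\tau^2)\,\mathrm E|h_k^H\nabla\psi(x)|^2.$$
Summing gives $C_P=\tau^2+2b^2\beta^2\exp(4b^2\beta^2/\tau^2)$. □

*Proof of Lemma 3:* Write $\|v\|_M^2=\operatorname{avg}\|v(m)\|^2$. Put
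$$y(m)=Hs(m)+\nu(m)+\operatorname{clip}(e(m)),\qquad r(m)=p(y(m)),$$
with $p$ from the proof of Theorem 2. Let $r'$ solve (8) with $y$ in place of $\hat y$.

The map $I-\operatorname{clip}$ is 1-Lipschitz, so $\|\hat y(m)-y(m)\|\le\|Hs(m)\|\le C\sqrt N$. For $M\ge N^{C_d}$, this difference vanishes unless $\|e(m)\|>B_0/2$. By H2, that happens for a fraction at most $8N/B_0^2$ of the samples. Projections onto convex sets are nonexpansive, so
$$\|\hat r-r'\|_M\le CN/B_0.$$

The $r(m)$ are independent, their average law is that of $r$, and $\|r(m)\|\le\|y(m)\|$. Their empirical moment tensors of orders at most $2d$ therefore have total mean square error at most $N^{C_d}B_0^{4d}/M=N^{C_d}M^{-3/4}$. With probability at least $1-M^{-1/4}$, all these errors are at most $a=N^{C_d}M^{-1/4}\le1$. Chebyshev's inequality for $\|\nu\|_M^2$ also gives $\|y\|_M^2\le CN$ with probability at least $1-1/M$.

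By (F), the tuple $r(m)/(1+a)$ is then feasible in (8). By (F) and (7),
$$|\operatorname{avg}F(r(m))-\mathrm EF(r)|\le a\sum_q\Lambda_q\|\xi\|^q\le a\operatorname{tr}\Gamma\le CNa.$$
Since $r'$ is feasible and $\Lambda_qS_q=0$, we also have $\operatorname{avg}F(r'(m))\le\mathrm EF(r)$.

The tuple $r(m)$ minimizes the 1-strongly convex function $\frac12\|y-\cdot\|_M^2+\operatorname{avg}F$. Therefore
$$\begin{aligned}\tfrac12\|r'-r\|_M^2&\le\tfrac12\|y-r'\|_M^2-\tfrac12\|y-r\|_M^2+CNa\\&\le\tfrac12\|y-r/(1+a)\|_M^2-\tfrac12\|y-r\|_M^2+CNa\ \le\ CNa.\end{aligned}$$
Thus $\|\hat r-r\|_M\le N^{C_d}M^{-1/(16d)}$.

Every feasible tuple $v$ satisfies $\operatorname{avg}\|v(m)\|^q\le(2N)^{q/2}L^q$ for even $q\le2d$. The lemma now follows from Cauchy–Schwarz and
$$\|v^{\otimes\ell}-w^{\otimes\ell}\|\le\ell\,\|v-w\|\,(\|v\|^{\ell-1}+\|w\|^{\ell-1}).\qquad\square$$

## Appendix II

*Proof of Lemma 4:* Here $o(1)$ denotes a quantity tending to zero as $d\to\infty$, uniformly over all models satisfying H1–H4.

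Theorem 2 and Lemma 2 give $\operatorname{lev}(\Delta)\le\vartheta\le Cd^{-1/4}$ and $\operatorname{lev}(e^\circ)^2\le1+\tau^2+o(1)\le\sigma_1^2$. By Lemma 1, for large $d$,
$$\|r\|_{(d)}\le L,\qquad\|y^\circ\|_{(d)},\ \|e^\circ\|_{(d)}\le2L,\qquad\|\Delta\|_{(d)}\le3L.$$
We repeatedly use
$$|T(t)-\exp(it)|\le\frac{|t|^d}{d!},\qquad\frac{(CL)^d}{(d-1)!}=o(1).\tag{13}$$
Together with (6), this proves (a).

For a random vector $v$, regard $T(\langle\xi,v\rangle)$ as a polynomial in $\xi$ with coefficients in the Hilbert space of square-integrable random variables. The univariate inequality $|T(t)|^2\le2+2t^{2d}/(d!)^2$ has an SoS certificate. Hence, for large $d$,
$$\|v\|_{(d)}\le2L\quad\Longrightarrow\quad\|T(\langle\xi,v\rangle)\|_*\le2.\tag{14}$$

*Part (c).* The three upper bounds follow from (6) and (14). With $t_0=\sigma_1\rho$, (2) and (13) give the univariate polynomial inequality
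$$\Re T(t)\ge\cos t_0-\frac{\sin t_0}{2t_0}(t^2-t_0^2)-\frac{t^d}{d!}.$$
Substitute $t=\langle\xi,e^\circ\rangle$ and take expectations. Since $\mathrm E\langle\xi,e^\circ\rangle^2\preceq t_0^2$, we obtain $2\kappa-o(1)\preceq\Re\Psi_e^\circ$. For large $d$, it follows that $\kappa^2\preceq2\kappa\Re\Psi_e^\circ-\kappa^2\preceq|\Psi_e^\circ|^2$.

*Part (b).* For $0\le a\le1$, put $X_a=\langle\xi,y^\circ+a\Delta\rangle$, and put $Z=\langle\xi,\Delta\rangle$. The vector $y^\circ+a\Delta$ is a convex combination of $y^\circ$ and $r$, so its norm $\|\cdot\|_{(d)}$ is at most $2L$. Jensen's inequality, a univariate inequality and a binary-form inequality give, in turn,
$$\begin{aligned}|T(X_1)-T(X_0)|^2&\preceq Z^2\int_0^1|T'(X_a)|^2\,da\\&\preceq2Z^2+\frac2{((d-1)!)^2}\int_0^1Z^2X_a^{2d-2}\,da\\&\preceq2Z^2+\frac2{((d-1)!)^2}\int_0^1(Z^{2d}+X_a^{2d})\,da.\end{aligned}$$
Taking expectations shows that $\|T(X_1)-T(X_0)\|_*=o(1)$. Hence $\|\mathrm ET(X_1)-\Psi^\circ\|_*=o(1)$. Moreover,
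$$\mathrm E[r\,T(X_1)]-g^\circ=\mathrm E[\Delta\,T(X_1)]+\mathrm E[y^\circ(T(X_1)-T(X_0))],$$
which is also $o(1)$ in $\|\cdot\|_*$, by (6) and (14).

Once $d$ is fixed, Lemma 3 makes the coefficient tensors of $\Psi^\#-\mathrm ET(X_1)$ and $g^\#-\mathrm E[r\,T(X_1)]$ as small as we wish, for $M$ a large enough power of $N$. Since $\|\xi^{\otimes\ell}\|_*\le\rho^\ell$, this proves (b).

*Part (d).* The first identity follows from linearity. For the others, note that $e'$ takes finitely many values. All functions of the ideal mixture are therefore entire, and (4) holds as an identity of power series. In both differences in (d), the terms of degree below $d$ thus cancel.

By (6), the homogeneous part of degree $\ell<d$ of each factor has $\|\cdot\|_*$ at most $C(2\rho L)^\ell/\ell!$. By (1), the remaining terms have total norm at most
$$C\sum_{m\ge d}\frac{(4\rho L)^m}{m!}=o(1).\qquad\square$$

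## Appendix III

*Proof of Lemma 6:* We first prove a Cartan-type estimate. With $R=2\beta$, every source satisfies
$$\operatorname{area}\{|w|\le R:\ |f_j(w)|\le\zeta\}\le C\zeta^c,\qquad0<\zeta\le1.\tag{15}$$

The restriction of $f_j$ to a real line through the origin extends to an entire function $\psi$, with $\psi(0)=1$ and $|\psi(t)|\le e^{b|t|}$. By Jensen's formula, it has at most $n_0=\lceil6bR\rceil$ zeros $t_l$ in $|t|\le2R$. Let
$$\psi_1(t)=\psi(t)\Big/\prod_l\frac{t-t_l}{2R}.$$
Then $|\psi_1(0)|\ge1$, and the maximum principle gives $|\psi_1|\le e^{4bR}$ on $|t|\le4R$. Harnack's inequality for $4bR-\log|\psi_1|$ on $|t|<2R$ gives $|\psi_1|\ge e^{-8bR}$ on $|t|\le R$.

If $|t|\le R$ and $|\psi(t)|\le\zeta<e^{-8bR}$, then $t$ therefore lies within $2R(\zeta e^{8bR})^{1/n_0}$ of some $t_l$. Integration in polar coordinates proves (15).

Next, let $\|\xi\|\le\rho$. Then $\sum_j|h_j^H\xi|^2\le\beta^2\rho^2$. Also, $|f_j(w)|\ge1-|w|^2/2\ge\exp(-|w|^2)$ for $|w|\le1$. Consequently,
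$$|\Pi_k(\xi)|\ge(\zeta/3)^{\beta^2\rho^2}\tag{16}$$
provided that $|f_j(h_j^H\xi)|\ge\zeta$ for every $j\ne k$ with $|h_j^H\xi|>1$.

*Part (a).* The point $\xi^0=w_kh_k/\|h_k\|^2$ has norm at most $\rho_0$. The set $\mathcal J=\{j\ne k:|h_j^H\xi^0|>1/2\}$ has at most $4\beta^2\rho^2$ elements. If it is empty, take $\xi_k=\xi^0$.

Otherwise, project the columns indexed by $\mathcal J$ onto $h_k^\perp$. Each projection has norm at least $\delta$. Let $o$ be an isotropic complex Gaussian vector in their span, with $\mathrm E\|o\|^2=\varepsilon^2/(512\beta^2)$, and put $\xi=\xi^0+o$. With probability at least $7/8$, we have $\|o\|\le\varepsilon/(8\beta)$. Then $\|\xi\|\le\rho$, and $|h_j^H\xi|\le1$ for $j\notin\mathcal J\cup\{k\}$.

For $j\in\mathcal J$, the density of $h_j^H\xi$ is bounded by a constant. By (15) and a union bound, the condition in (16) holds with positive probability for a constant $\zeta$.

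*Part (b).* The line meets $\{h_k^H\xi=w_k\}$ at
$$\xi=o+\frac{w_k/\|h_k\|-a_k^Ho}{a_k^Hv}\,v.$$
With probability at least $7/8$, we have $\|o\|\le\varepsilon/8$, and then
$$\|\xi\|\le\frac\varepsilon8+\frac{\rho_0+\varepsilon/8}{1-\varepsilon/8}\le\rho_0+\frac\varepsilon2\le\rho-\frac\varepsilon4.$$
For $j\ne k$, the variable $h_j^H\xi$ is a constant plus $(h_j-\lambda_ja_k)^Ho$ for some $\lambda_j\in\mathbb C$. Since $\|h_j-\lambda_ja_k\|\ge\delta$, its density is at most $CN$. By (15), the probability that $\|\xi\|\le\rho$ and the condition in (16) fails is at most $CKN\zeta^c$. This is below $1/4$ for $\zeta=N^{-C}$. □

*Proof of (9):* The $m$-th summand of $(\hat\Psi,\hat g)$ has norm at most $Z_m=1+b\beta\sqrt K+\|e(m)\|$, and it is $Z_m^2$-Lipschitz in $\xi$. By H2, $Z^2:=\operatorname{avg}Z_m^2\le CN$. Both $(\hat\Psi,\hat g)$ and $(\Psi,g)$ are therefore $Z^2$-Lipschitz.

At a fixed point, the norm of their difference has mean at most $Z/\sqrt M$. By the bounded differences inequality [24], it exceeds $Z(1+\sqrt{2x})/\sqrt M$ with probability at most $e^{-x}$.

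Take a net of the ball with mesh $1/(Z\sqrt M)$ and at most $(1+2\rho Z\sqrt M)^{2N}$ points. A union bound with $x=CN\log M$, followed by the Lipschitz bound, gives (9). □
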